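# The Exact Worst-Case Sup-Norm Exponent of Least Squares Policy Evaluation with Growing Bases in Multi-Dimensional Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

Abstract— **We determine how much on-policy least squares temporal difference (LSTD) learning can amplify approximation error in the sup norm. We treat tensor Chebyshev polynomials, piecewise polynomials, periodic splines and other grid bases. Over all Markov chains that preserve the reference measure of the basis, the worst amplification with $F$ basis functions is $F^{\alpha+o(1)}$. Here $1/\alpha$ is the index $p$ at which the $L^p$ norm of the limiting least squares projection reaches the reciprocal of the discount factor $\gamma$. Unless the basis is a state aggregation, $\alpha=\frac12-\Theta(\sqrt{1-\gamma})$ as $\gamma\to1$. On such chains in dimension $d$, Chebyshev LSTD converges uniformly when the value function has more than $d\alpha$ derivatives, and can diverge when it has fewer. We also prove mean convergence of least squares policy iteration without a density estimate or a derivative bound. This requires uniformly Hölder policy values, equicontinuous invariant densities bounded away from zero, a growing lookahead and sufficiently long inner loops.**

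## I. INTRODUCTION

Policy improvement over a continuous action space maximizes an estimated value function, so an error on a very small set can decide the action. For this reason the classical analysis of approximate policy iteration uses the sup norm [4]. The guarantee for its standard evaluation step, LSTD [2], is in mean square: for every chain, the limiting estimate is within a constant factor of the best approximation in $L^2$ of the invariant measure [3].

Ma and Powell [1] meet this mismatch when they extend their recursive least squares approximate policy iteration (RLSAPI) algorithm to value functions of unknown form. They work in one dimension with $F$ Chebyshev polynomials reweighted by the invariant density, and they merge $k$ transitions into one so that $\gamma^k<1/F$. The density and a bound on a derivative must be known, and they leave the removal of these requirements open. Behind their construction lies a basic question: does LSTD become uniformly accurate as the basis grows?

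We answer it with matching exponents. In the first three items, the invariant measure is the reference measure of the basis.

1. The worst-case sup-norm error of LSTD is $F^{\alpha+o(1)}$ times the best sup-norm approximation error, with $\alpha$ given by (1) below (Theorem 4.1). Regression on complete returns with the same basis loses at most a power of $\log F$.
2. The critical smoothness for Chebyshev LSTD is $d\alpha$, which is $d/2-\Theta(\sqrt{d\log(1/\gamma)})$ for large $d$ (Corollary 4.1 and Theorem 4.2). At $\gamma=0.95$, LSTD can diverge for a $C^1$ value function in three dimensions and a $C^4$ value function in ten.
3. With piecewise multilinear features in seven dimensions, divergence occurs even when the contribution, transition law and value function are all Lipschitz (Theorem 6.1).
4. For equicontinuous invariant densities bounded away from zero and uniformly Hölder policy values, RLSAPI needs neither the density nor a derivative bound, in any dimension. With long enough inner loops, it suffices that $k$ tend to infinity, however slowly (Theorem 5.2).

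| | Norm | Basis | Extra conditions | Result |
|---|---|---|---|---|
| [3] | $L^2$ | any | none | constant factor |
| [9], [10] | sup | averagers, aggregation | none | constant factor |
| [13] | sup | sieves | regular transition law | statistical rates |
| [1] | sup | reweighted Chebyshev, $d=1$ | known density, $\gamma^k<1/F$ | convergence |
| [3] and norm comparison | sup | Chebyshev, grid | density bounded below | factor $O(\sqrt F)$ |
| Theorem 4.1 | sup | Chebyshev, grid | reference measure invariant | factor $F^{\alpha+o(1)}$, sharp |

Fig. 1. Guarantees for policy evaluation with function approximation

Section II discusses earlier work, and Section III introduces the bases and the algorithm. Section IV proves the main theorem. Section V treats unknown densities and policy iteration, Section VI gives the Lipschitz example, and Section VII concludes.

## II. LITERATURE REVIEW

### A. Mean square error bounds

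[3] proves that the on-policy projected Bellman operator contracts in $L^2$. [5], [6] refine the resulting approximation factor, and [7] analyzes multi-step methods under misspecification. [8] passes from mean square bounds to policy iteration using concentrability conditions, which greedy choices of a continuous action need not satisfy.

### B. Sup-norm error bounds

[9], [10] obtain sup-norm stability for aggregation and related averaging schemes. [11] studies a $\sqrt F$ amplification for general features. [12] finds optimal approximation factors, including sup-norm factors, with the features chosen as part of the hard instance. [13] proves sup-norm rates for sieve estimators under regularity conditions on the transition law.

Here the basis is prescribed and, as in [3], the dynamics are arbitrary. For this problem we know of no earlier upper bound below order $\sqrt F$, and no polynomial lower bound, for Chebyshev or higher-order spline bases.

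### C. Examples of divergence and related techniques

The examples in [10], [14], [15] concern iterations with a fixed approximator that is fitted off the invariant measure. In ours, sampling is on-policy and LSTD converges for every fixed basis. Its limits diverge as the basis grows.

Our upper bound adapts the higher integrability argument of Meyers [16]. The power-law distribution in the lower bound is suggested by the staircase constructions used to prove sharpness for elliptic equations [17]. Theorem 4.2 differentiates an analytic family as in [18], and is a quantitative relative of Andô's theorem on contractive projections [19].

## III. ALGORITHM AND RELATED PRELIMINARIES

### A. Markov decision process

The post-decision state lies in $\mathcal S=[0,1]^d$, contributions are bounded, and $0<\gamma<1$. A policy $\pi$ induces a transition kernel $P^\pi$ on $\mathcal S$ and an expected one-step contribution $r^\pi$. Its value $V^\pi$ is the fixed point of $M_\pi V=r^\pi+\gamma P^\pi V$. The optimal value $V^*$ is the fixed point of $M=\sup_\pi M_\pi$. For a given kernel $P$, every bounded $V$ is a value function, with contribution $V-\gamma PV$.

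The reference measure $\mu$ is Lebesgue measure. Norms $\|\cdot\|_p$ refer to Lebesgue measure on $\mathcal S$ or $\mathbb R^d$. A kernel with invariant measure $\nu$ has norm one on every $L^p(\nu)$, by Jensen's inequality. Constants $c,C$ may change between lines and never depend on the resolution $N$.

*Definition 3.1 (Regular chain):* A kernel $P$ is regular if it preserves $\mu$, maps continuous functions to continuous functions, and satisfies $P(s,\cdot)\ge\eta\mu$ for all $s$ and some $\eta>0$.

A regular chain is uniformly ergodic and positive Harris [20].

### B. Basis functions

Each basis spans a space $H_N$ of dimension $F\asymp N^d$. It also has a *model space* $H\subset L^2(\mathbb R^d)$, which describes $H_N$ at scale $1/N$.

*Definition 3.2 (Chebyshev basis):* $H_N$ is spanned by the functions $\prod_i\cos(\pi n_is_i)$, $0\le n_i<N$. The model space consists of the functions whose Fourier transform is supported in $[-\pi,\pi]^d$.

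The change of variables $s_i\mapsto\cos\pi s_i$ turns these functions into tensor Chebyshev polynomials on $[-1,1]^d$, and $\mu$ into the Chebyshev measure. Without it they form the Fourier basis of [21].

*Definition 3.3 (Grid basis):* Let $\psi_1,\dots,\psi_r$ be bounded and compactly supported on $\mathbb R^d$. Suppose that their integer translates form a Riesz sequence, and that $\sum_z\sum_ic_i\psi_i(\cdot-z)=1$ for some constants $c_i$. The model space is the closed span of the translates. $H_N$ is spanned by the 1-periodizations of $\psi_i(Ns-z)$, $z\in\mathbb Z^d$.

Examples are periodic B-splines and piecewise polynomials of fixed degree on cubes of side $1/N$. We call a grid basis an *aggregation* if $H$ contains the product of any two translates. In that case $H_N$ is an algebra, so it is spanned by the indicators of a partition.

Let $\Pi_N$ and $\Pi$ be the orthogonal projections onto $H_N$ and $H$.

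*Definition 3.4 (Amplification exponent):* Let $\kappa(p)$ be the norm of $\Pi$ on $L^p(\mathbb R^d)$, and set
$$\alpha(\gamma)=\inf\{1/p:\ 2\le p<\infty,\ \gamma\kappa(p)<1\}.\tag{1}$$

We will place small copies of functions on $\mathbb R^d$ inside $\mathcal S$. Fix $0<\delta<1$ and a smooth cutoff $0\le\chi\le1$, supported in $(-1,1)^d$ and equal to 1 near the origin. For $z\in\mathbb Z^d$ write
$$[w]_z(s)=\chi\big(N^{-\delta}(Ns-z)\big)\,w(Ns-z).$$
A function is *negligible* if its sup norm is $O(N^{-A})$ for every $A$.

*Proposition 3.1 (Properties of the bases):* Let $2\le p<\infty$. For a Chebyshev or grid basis:

(a) $\kappa(p)<\infty$, $\ \|\Pi_Nh\|_p\le\kappa(p)\|h\|_p$, and $\|\Pi_Nh\|_\infty\le CN^{d/p}\|h\|_p$.

(b) There is a linear space $\mathcal D$ of Schwartz functions that is dense in $L^p(\mathbb R^d)$ and contains some $v\ne0$ with $\Pi v=0$. For $g\in\mathcal D$, the function $\Pi g$ is bounded and rapidly decreasing, and $\Pi_N[g]_z-[\Pi g]_z$ is negligible, uniformly for $z/N\in[\frac14,\frac34]^d$.

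*Proof:* Consider the Chebyshev basis. M. Riesz's theorem gives $\kappa(p)<\infty$. On even 2-periodic functions, $\Pi_N$ is the Fourier multiplier of the cube of half-side $\pi(N-\frac12)$. Periodizing a multiplier that is continuous at the lattice points does not increase its $L^p$ norm [22, Ch. VII]. This gives the first inequality. For $d=1$, the kernel of $\Pi_N$ satisfies
$$|K_N(s,s')|\le C\min\{N,|s-s'|^{-1}\}.\tag{2}$$
Taking products and applying Hölder's inequality gives the second.

Let $\mathcal D$ consist of the real Schwartz functions whose transform vanishes near the boundary of $[-\pi,\pi]^d$. It is dense by the Hausdorff–Young inequality, and $\Pi$ maps it into the Schwartz class. Take $v$ with spectrum outside the cube. By Poisson summation, $\Pi_N$ maps the even periodization of $g(N\cdot-z)$ to that of $(\Pi g)(N\cdot-z)$. On $\mathcal S$ these differ negligibly from $[g]_z$ and $[\Pi g]_z$. By (a), $\Pi_N$ preserves negligibility.

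For a grid basis, the Gram symbol is a positive definite matrix of trigonometric polynomials. Its inverse has exponentially decreasing Fourier coefficients, so $\Pi$ has a kernel bounded by $Ce^{-c|y-y'|}$. Applied to $N$-periodic functions, this kernel gives $\Pi_N$ after rescaling. Truncating a periodic function to larger and larger cubes gives the first inequality, and Hölder's inequality gives the second. Take $\mathcal D=C_c^\infty$ and periodize as before. For $v$, take a function supported in the unit cube and orthogonal to the finitely many translates that meet it. ∎

By interpolation, $\log\kappa$ is a nonnegative convex function of $1/p\in(0,1)$, and it vanishes at $p=2$. Hence $\alpha(\gamma)<\frac12$. If $\alpha(\gamma)>0$, continuity and convexity give
$$\gamma\kappa(1/\alpha(\gamma))=1,\qquad \gamma\kappa(p)>1\ \text{ for }p>1/\alpha(\gamma).\tag{3}$$

### C. Least squares policy evaluation

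Fix a policy whose chain is positive Harris, with kernel $P$, invariant measure $\nu\ge c\mu$ and value $V$. Let $\phi_i$ be the vector of basis functions at the $i$-th state, and let $C_i$ be the next contribution. For a lookahead $k\ge1$, put $\tau=\gamma^k$. The estimate from $T$ observations is
$$\theta_T=\Big[\sum_{i=1}^T\phi_i(\phi_i-\tau\phi_{i+k})'\Big]^{-1}\sum_{i=1}^T\phi_i\sum_{j=0}^{k-1}\gamma^jC_{i+j}.\tag{4}$$
Ordinary LSTD has $k=1$, and (4) can be computed recursively as in [1], [2].

As in [3], we have $\langle h,(I-\tau P^k)h\rangle_\nu\ge(1-\tau)\|h\|^2_{L^2(\nu)}$. If $\Pi_N^\nu$ denotes the projection onto $H_N$ in $L^2(\nu)$, it follows that
$$(1-\tau)\|h\|_{L^2(\nu)}\le\|\Pi^\nu_N(I-\tau P^k)h\|_{L^2(\nu)},\qquad h\in H_N.\tag{5}$$
By the ergodic theorem [20], $\phi'\theta_T$ therefore converges almost surely, in the sup norm, to the unique $V_N\in H_N$ with
$$\Pi_N^\nu(I-\tau P^k)(V_N-V)=0.\tag{6}$$

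We compare its error with $E_N(V)=\inf_{h\in H_N}\|V-h\|_\infty$. The classical Jackson estimate
$$E_N(V)\le CN^{-\beta}\|V\|_{C^\beta}\tag{7}$$
holds for the Chebyshev basis, with Hölder smoothness measured on $[-1,1]^d$. It also holds for piecewise polynomials of degree at least $\beta-1$.

### D. Algorithm details

Figure 2 gives RLSAPI with a growing basis. We write $\mathrm{clip}$ for truncation to $[-\bar V,\bar V]$, where $\bar V=1+\sup|C_i|/(1-\gamma)$.

> **Step 0:** Choose a policy $\pi_0$, resolutions $N_n\to\infty$, lookaheads $k_n$, inner loop lengths $T_n$ and tolerances $\epsilon_n\to0$.
>
> **Step 1:** For $n=0,1,\dots$:
>
> **Step 1a:** Simulate $\pi_n$ and compute (4) with $N_n,k_n,T_n$. Use $\theta=0$ if the matrix is singular.
>
> **Step 1b:** Set $\hat V_n=\mathrm{clip}(\phi'\theta_{T_n})$.
>
> **Step 1c:** Choose $\pi_{n+1}$ with $M_{\pi_{n+1}}\hat V_n\ge M\hat V_n-\epsilon_n$.

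Fig. 2. Approximate policy iteration with a growing, unweighted basis

## IV. CONVERGENCE RESULTS AND PROOFS

Throughout this section $\nu=\mu$.

### A. The exact exponent for a fixed policy

*Theorem 4.1 (Sup-norm amplification):* Fix a Chebyshev or grid basis, a lookahead $k$ and $\varepsilon>0$. Let $\alpha=\alpha(\gamma^k)$.

(a) There is a constant $C$ such that, for every $N$, every kernel preserving $\mu$ and every bounded $V$,
$$\|V_N-V\|_\infty\le CN^{d(\alpha+\varepsilon)}E_N(V).\tag{8}$$

(b) Suppose $\alpha>0$. For every large $N$ there are a regular chain and a smooth $V$ supported in $[\frac14,\frac34]^d$ such that
$$\|V\|_\infty\le1,\qquad \|V_N\|_\infty\ge N^{d(\alpha-\varepsilon)},$$
and $\|V\|_{C^\beta}\le C_\beta N^\beta$ for every $\beta>0$. A single regular chain can be chosen to serve infinitely many $N$.

Consequently, the supremum of $\|V_N-V\|_\infty/E_N(V)$ over regular chains and $V\notin H_N$ is $F^{\alpha+o(1)}$.

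*Proof of (a):* Choose $p$ with $\tau\kappa(p)<1$ and $1/p<\alpha+\varepsilon$. For $h\in H_N$, put $e=V_N-h$ and $w=V-h$. Equation (6) reads
$$e=\tau\Pi_NP^ke+\Pi_N(I-\tau P^k)w.\tag{9}$$
By Proposition 3.1(a),
$$\|e\|_p\le\frac{(1+\tau)\kappa(p)}{1-\tau\kappa(p)}\|w\|_p,\qquad\|e\|_\infty\le CN^{d/p}\|e\|_p.\tag{10}$$
Now use $V_N-V=e-w$ and minimize over $h$. ∎

The idea for (b) is as follows. A kernel preserving $\mu$ can rearrange and average a function but cannot make its tails heavier. A projection can. If $\tau\kappa(p)>1$, the projection can sustain a tail of order $t^{-p}$ in spite of discounting. On about $F$ cells, such a tail reaches height about $F^{1/p}$.

*Proof of (b):*

*Step 1: Parameters.* Choose $p>1/\alpha$ and $\delta$ with $(1-\delta)/p>\alpha-\varepsilon$. Then $p>2$. By (3), there is $\eta>0$ such that $\sigma=\tau(1-\eta)^k$ satisfies $\sigma\kappa(p)>1$.

Choose $g\in\mathcal D$ with $\|g\|_p=1$ such that $u=\sigma\Pi g$ has $\|u\|_p>1$. Choose a ball $B$ with $\int_B|u|^p=1+c_0$, where $c_0>0$. Put $t_0=\|u\|_\infty$, and scale the function $v$ of Proposition 3.1 so that
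$$\int(|v|-t_0)_+\ge2\|g\|_1.\tag{11}$$

*Step 2: The value function and the intended error.* Fix an open cube $O\subset[\frac14,\frac34]^d$. Inside it, take disjoint closed cubes $R_0,\dots,R_{k-1}$ that are translates of one another. For large $N$, the cube $R_0$ contains $4n$ disjoint cubes of side $2N^{\delta-1}$ with centers in $\mathbb Z^d/N$, where $n\asymp N^{d(1-\delta)}$. Label the centers $z_j^\pm/N$ and $y_j^\pm/N$, $1\le j\le n$. With $a_j=(n/j)^{1/p}$, define
$$G=\sum_ja_j\big([g]_{z_j^+}-[g]_{z_j^-}\big),\qquad U=\sum_ja_j\big([u]_{z_j^+}-[u]_{z_j^-}\big),$$
$$V=\sum_j\big([v]_{y_j^+}-[v]_{y_j^-}\big),\qquad D=U-V.$$
Then $\|V\|_\infty\le\|v\|_\infty$ and $\|V\|_{C^\beta}\le C_\beta N^\beta$. By Proposition 3.1(b),
$$\sigma\Pi_NG-U\quad\text{and}\quad\Pi_NV\quad\text{are negligible.}\tag{12}$$

*Step 3: Comparison of distributions.* Put $m=2nN^{-d}$ and $t_1=(c_0n/|B|)^{1/p}$. For $b\ge0$, the number of indices with $a_jb>t$ is at most $n(b/t)^p$. If $b\le t$, it is at least $n(b/t)^p-1$.

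Integrate the first bound with $b=|g(y)|$. Integrate the second over $B$ with $b=|u(y)|$, noting that the cutoff equals 1 on $B$ for large $N$. Since $c_0nt^{-p}\ge|B|$ for $t\le t_1$, we obtain
$$\mu(|G|>t)\le mt^{-p}\ \ (t>0),\qquad \mu(|U|>t)\ge mt^{-p}\ \ (t_0\le t\le t_1).\tag{13}$$

Let $G'=G\,\mathbf 1\{|G|\le t_1\}$. We claim that
$$\int(|G'|-t)_+\,d\mu\le\int(|D|-t)_+\,d\mu\qquad\text{for all }t\ge0.\tag{14}$$
The supports of $U$ and $V$ are disjoint. For $t\ge t_0$, the claim follows by integrating (13) over levels up to $t_1$. For $t<t_0$, the left side is at most $\|G\|_1\le2m\|g\|_1$, because $\sum_ja_j\le2n$. By (11), the contribution of $V$ to the right side is at least this large once $N$ is large. This proves (14).

The first bound in (13) also gives
$$\|G-G'\|_2^2\le\frac p{p-2}\,mt_1^{2-p}.\tag{15}$$

*Step 4: The chain.* Under the uniform law on $R_0$, both $G'$ and $D$ have symmetric distributions. Every even convex function is a constant plus a nonnegative mixture of the functions $(|x|-t)_+$. So (14) says that $G'$ is smaller than $D$ in the convex order.

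By Strassen's theorem [23], there are random variables $X,Y$ with these two distributions and $\mathbb E[Y|X]=X$. From $s\in R_0$, draw $Y$ given $X=G'(s)$, and then draw the next state from the uniform law on $R_0$ conditioned on $D=Y$. This kernel $Q$ preserves the uniform law on $R_0$, and $QD=G'$ almost everywhere.

Let $P_0$ translate $R_i$ to $R_{i+1}$ for $i<k-1$. On $R_{k-1}$, let it translate to $R_0$ and then apply $Q$. Outside $R=\bigcup_iR_i$, let it be the identity. Then $P_0$ preserves $\mu$ and $P_0^kD=G'$.

Mollify the measure $\mathbf 1_R(s)\,ds\,P_0(s,ds')$ with the same narrow mollifier in both variables. The result is a smooth density $q$ supported in $O\times O$. Both of its marginals equal the mollification $\lambda\le1$ of $\mathbf 1_R$. Hence
$$P_1(s,ds')=q(s,s')\,ds'+(1-\lambda(s))\,\delta_s(ds')$$
preserves $\mu$ and continuity. As the width tends to zero, $P_1\to P_0$ strongly on $L^2$. Choose the width so that $\|P_1^kD-G'\|_2\le N^{-d/2}$.

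The chain $P(s,\cdot)=(1-\eta)P_1(s,\cdot)+\eta\mu$ is regular. Since $D$ has mean zero, $\tau P^kD=\sigma P_1^kD$.

*Step 5: The LSTD solution is large.* Let $W=\sigma\Pi_NG\in H_N$. By (6) and (12),
$$\Pi_N(I-\tau P^k)(W-V_N)=\Pi_N(I-\tau P^k)(W-V)=\sigma\Pi_N(G-P_1^kD)+\text{negligible}.$$
For large $N$ we have $mt_1^{2-p}=2|B|t_1^2N^{-d}/c_0\ge N^{-d}$. Thus (5), (12) and (15) give
$$\|V_N-U\|_2^2\le Cmt_1^{2-p}.$$
On the other hand, if $t_0\le t\le t_1$ and $\|V_N\|_\infty\le t/2$, then (13) gives
$$\|V_N-U\|_2^2\ge\tfrac14mt^{2-p}.$$
Since $p>2$, these bounds are incompatible when $t=c_1t_1$ for a small enough constant $c_1$. Therefore
$$\|V_N\|_\infty\ge c_1t_1/2\ge cN^{d(1-\delta)/p}.$$
Dividing $V$ by $\|v\|_\infty$ proves the assertion for each large $N$.

*Step 6: One chain.* Take disjoint cubes $O_1,O_2,\dots$ with diameters tending to zero. Carry out the construction in $O_\ell$ at a sufficiently large resolution $N_\ell\ge\ell$, keeping the parameters of Step 1. Let $P_1$ act by the $\ell$-th kernel on $O_\ell$ and by the identity elsewhere.

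This kernel preserves $\mu$. For continuous $h$, the function $P_1h-h$ is a sum of continuous functions with disjoint supports and sup norms tending to zero, so it is continuous. Each $O_\ell$ and its complement are invariant under $P_1$. Hence $P_1^kD$ is unchanged for the $\ell$-th function $D$, and Step 5 applies at every $N_\ell$. ∎

By (10), the mean square guarantee of [3] extends to $L^p$ for $2\le p<1/\alpha$. By part (b) and Proposition 3.1(a), it fails for every $p>1/\alpha$.

*Corollary 4.1 (Critical smoothness):* Let $\alpha=\alpha(\gamma^k)$ and $\beta>0$.

(a) If $\beta>d\alpha$ and (7) holds, then $V_N\to V$ uniformly for every kernel preserving $\mu$ and every $V\in C^\beta$.

(b) If $\beta<d\alpha$, there are a regular chain and a continuous contribution function such that $V\in C^\beta$ and $\limsup_N\|V_N\|_\infty=\infty$.

*Proof:* Part (a) follows from (7) and (8). For (b), take the single chain of Theorem 4.1(b), with $d(\alpha-\varepsilon)>\beta$. Consider the Banach space of $C^\beta$ functions supported in $[\frac14,\frac34]^d$. On this space the bounded linear maps $V\mapsto V_N$ have norms at least $cN^{d(\alpha-\varepsilon)-\beta}$ along a subsequence. The uniform boundedness principle supplies $V$. The contribution $V-\gamma PV$ is continuous because the chain is regular. ∎

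This failure affects decisions. Suppose a controller may either take a known payoff larger than $\|V\|_\infty$ or start the chain from a state of its choice. After changing the sign of $V$ if necessary, the greedy decision based on $V_N$ is wrong for infinitely many $N$.

### B. Size of the exponent

For an aggregation, $\Pi_N$ is a conditional expectation and $\alpha=0$. Every other basis considered here has exponent close to $\frac12$ at long horizons.

*Theorem 4.2 (Dependence on discount and dimension):* Consider the Chebyshev basis, or a grid basis that is not an aggregation.

(a) There are $c,C>0$, depending on the basis, such that for $e^{-1}\le\gamma<1$,
$$c\sqrt{\log(1/\gamma)}\le\tfrac12-\alpha(\gamma)\le C\sqrt{\log(1/\gamma)}.$$

(b) For the $d$-fold tensor power of a one-dimensional basis, $\alpha_d(\gamma)=\alpha_1(\gamma^{1/d})$. Thus $d\alpha_d(\gamma)=d/2-\Theta(\sqrt{d\log(1/\gamma)})$, uniformly for $d\ge\log(1/\gamma)$.

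(c) For the Chebyshev basis,
$$\frac1\pi\arcsin\gamma^{1/d}\le\alpha_d(\gamma)\le\frac2\pi\arctan\gamma^{1/d}.$$

*Proof:* Put $\vartheta=\frac12-\frac1p$. By (3) and monotonicity, part (a) follows once we show that $\kappa(p)-1\asymp\vartheta^2$ for small $\vartheta>0$. We use the smoothness inequality for $L^p$, $p\ge2$ (see [24]):
$$\|a+b\|_p^2\le\|a\|_p^2+2\|a\|_p^{2-p}\langle|a|^{p-2}a,b\rangle+(p-1)\|b\|_p^2.\tag{16}$$
We also use that a real operator has the same norm on real and complex $L^p$.

*Upper bound on $\kappa$.* Let $\vartheta\le\frac18$ and $q=p/(p-1)$. By duality, $\kappa(p)$ is the norm of $\Pi$ on $L^q$. Let $u=\Pi g$ with $\|u\|_q=1$, and put $J=\mathrm{sgn}(u)|u|^{q-1}$ and $Z=J-\Pi J$. Then $\|J\|_p=1$ and $\langle u,Z\rangle=0$. By (16),
$$1=\langle g,\Pi J\rangle\le\|g\|_q\|J-Z\|_p\le\|g\|_q\big(1+(p-1)\|Z\|_p^2\big)^{1/2}.$$

It remains to show that $\|Z\|_p\le C\vartheta$. For a simple function $h$ with $\|h\|_q=1$, set
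$$\Phi(\zeta)=\int(I-\Pi)\big(\mathrm{sgn}(u)|u|^{q\zeta}\big)\cdot\mathrm{sgn}(h)|h|^{q(1-\zeta)}.$$
On $\frac14\le\mathrm{Re}\,\zeta\le\frac34$, this function is analytic and, by Hölder's inequality, bounded by $1+\kappa(4)$. Moreover $\Phi(1/q)=0$ and $\Phi(1/p)=\langle Z,h\rangle$. Cauchy's estimate bounds $|\Phi'|$ by $8(1+\kappa(4))$ between these two points. Hence $\|Z\|_p\le16(1+\kappa(4))\vartheta$.

*Lower bound on $\kappa$.* We first find a bounded, rapidly decreasing $u\in H$ with $\Omega(u)=u\log|u|\notin H$. For the Chebyshev basis, take a Schwartz function in $H$ that vanishes at a point where its gradient does not. Then $\Omega(u)$ is not differentiable, so it is not in $H$.

For a grid basis, polarization gives a finite combination $w$ of translates with $w^2\notin H$. Choose a finite combination $w_0$ equal to 1 on the support of $w$. In $L^2$,
$$\Omega(w_0+tw)-\Omega(w_0)=tw+\tfrac12t^2w^2+O(t^3).$$
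Since $H$ is closed, $u=w_0+tw$ works for some $t$.

Put $\rho=(I-\Pi)\Omega(u)\ne0$. The function $p\mapsto\langle|u|^{p-2}u,\rho\rangle$ vanishes at $p=2$ and has derivative $\|\rho\|_2^2$ there. Apply (16) with $a=u$ and $b=-t\rho$, and minimize over $t$. This gives $\|u-t\rho\|_p^2\le(1-c\vartheta^2)\|u\|_p^2$ for small $\vartheta$. Since $\Pi(u-t\rho)=u$, part (a) follows.

Fubini's theorem and product test functions give $\kappa_d=\kappa_1^d$, which proves (b).

For (c), let $d=1$. The projection $\Pi$ is an average of two modulated Hilbert transforms, up to factors of modulus one. Each has norm $\cot(\pi/2p)$ [25]. The multiplier of a half-line is a limit of modulated dilates of $\Pi$, and has norm $1/\sin(\pi/p)$ [26]. Hence $1/\sin(\pi/p)\le\kappa_1(p)\le\cot(\pi/2p)$. Now apply (1) and (b). ∎

For $\gamma=0.95$, part (c) places the critical smoothness between 1.32 and 1.49 when $d=3$, and between 4.67 and 4.99 when $d=10$. It also shows that no fixed lookahead makes Chebyshev LSTD converge on every Hölder class.

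## V. EXTENSION TO UNKNOWN INVARIANT DENSITIES

### A. Policy evaluation

Let $\mathcal F$ be an equicontinuous family of densities with respect to $\mu$, uniformly bounded above and away from zero. The invariant measure is now $\nu=f\mu$ with $f\in\mathcal F$. The estimate (4) makes no use of $f$.

*Theorem 5.1 (Unweighted bases):* The following hold uniformly over $f\in\mathcal F$, kernels preserving $f\mu$ and bounded $V$.

(a) For piecewise polynomials in any dimension, and for the Chebyshev basis with $d=1$, the bound (8) holds with the same exponent.

(b) For either basis in any dimension and every $\varepsilon>0$, there are $k_0$ and $C$ such that $\|V_N-V\|_\infty\le CN^\varepsilon E_N(V)$ for all $N$ and all $k\ge k_0$.

*Proof of (a):* Choose $p$ as for (8), and write $[\Pi_N,b]h=\Pi_N(bh)-b\Pi_Nh$. For continuous $b$, any $\omega>0$ and all large $N$,
$$\|[\Pi_N,b]h\|_p\le\omega\|h\|_p+C\|h\|_2.\tag{17}$$
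To see this, split $b$ into a Lipschitz function and a uniformly small remainder. The commutator with the remainder has small norm on $L^p$. The commutator with the Lipschitz part has norm $O(1/N)$ for piecewise polynomials, and has a bounded kernel in the Chebyshev case by (2). The constants depend on $b$ only through its modulus of continuity.

Take $e,w$ as in (9), and put $a=f^{1/p}$ and $\rho=(I-\tau P^k)(e-w)$. Equation (6) says that $\Pi_N(f\rho)=0$. Therefore
$$ae=\tau\Pi_N(aP^ke)+\Pi_N\big(a(I-\tau P^k)w\big)+[\Pi_N,a/f](f\rho)-[\Pi_N,a]e.$$
Invariance of $\nu$ gives $\|aP^ke\|_p\le\|ae\|_p$. It also gives $\|f\rho\|_q\le C(\|e\|_q+\|w\|_\infty)$ for $q=2,p$. By (5), $\|e\|_2\le C\|w\|_\infty$. Using (17), we find
$$\|ae\|_p\le(\tau\kappa(p)+C\omega)\|ae\|_p+C_\omega\|w\|_\infty.$$
Choose $\omega$ small and conclude as in (10). The remaining finitely many $N$ are covered by the $L^2$ bound.

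*Proof of (b):* Fix $p\ge2$ with $d/p<\varepsilon$. It suffices to bound $\Pi_N^\nu$ on $L^p$ uniformly in $N$ and $f$. The argument for (10) then applies in $L^p(\nu)$ for all large $k$. For piecewise polynomials this bound is immediate, since the rescaled Gram matrices of the cells are uniformly positive definite.

For the Chebyshev basis we show that
$$\|e\|_p\le C\|\Pi_N(fe)\|_p,\qquad e\in H_N.\tag{18}$$
This is enough, because $e=\Pi_N^\nu h$ satisfies $\Pi_N(fe)=\Pi_N(fh)$.

For $A\subset\{1,\dots,d\}$, let $\|h\|_A$ be the $L^2$ norm in the variables of $A$, followed by the $L^p$ norm in the others. Then $\|h\|_A\le\|h\|_p$. The projection $\Pi_N$ and its one-dimensional factors are uniformly bounded in this norm, because bounded operators on $L^p$ extend to Hilbert-valued functions.

Take a finite smooth partition of unity whose members $\varphi$ are products of functions of the variables outside $A$. Make it so fine that, on the support of $\varphi$, the density $f$ is within $\omega$ of a function $f_\varphi\ge c$ of the variables in $A$. Positivity of $f_\varphi$, applied in those variables, gives
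$$c\|\Pi_N(\varphi e)\|_A\le\|\Pi_Nf_\varphi\Pi_N(\varphi e)\|_A.$$
We also have $\varphi e=\Pi_N(\varphi e)-[\Pi_N,\varphi]e$ and
$$\Pi_Nf_\varphi\Pi_N(\varphi e)=\Pi_N\big((f_\varphi-f)\varphi e\big)+\varphi\Pi_N(fe)+[\Pi_N,\varphi](fe)+\Pi_Nf_\varphi[\Pi_N,\varphi]e.$$
The first term on the right has norm at most $C\omega\|\varphi e\|_A$ and can be absorbed.

The commutator $[\Pi_N,\varphi]$ is a sum over $i\notin A$ of tensor products. In the $i$-th product, the factor in variable $i$ has a bounded kernel by (2), and the other factors are bounded. Hence $\|[\Pi_N,\varphi]h\|_A\le C\sum_{i\notin A}\|h\|_{A\cup\{i\}}$. Summing over $\varphi$ gives
$$\|e\|_A\le C\|\Pi_N(fe)\|_p+C\sum_{i\notin A}\|e\|_{A\cup\{i\}}.$$
When $A$ contains all the variables, $c\|e\|_2\le\|\Pi_N(fe)\|_2$ by positivity. Downward induction to $A=\emptyset$ proves (18). ∎

### B. Mean convergence of RLSAPI

Call the inner loops *sufficiently long* if
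$$\mathbb E\big\|\hat V_n-\mathrm{clip}\big((V^{\pi_n})_{N_n}\big)\big\|_\infty\to0.$$
Such lengths $T_n$ can be chosen successively, by the almost sure convergence of (4) and bounded convergence. As in [1], they depend on the problem.

*Theorem 5.2 (Mean convergence with value functions of unknown form):* Use the Chebyshev basis or piecewise polynomials of degree at least $\beta-1$, where $\beta>0$. Suppose that the policies generated in Figure 2 induce positive Harris chains with densities in $\mathcal F$, and that their values lie in a bounded subset of $C^\beta$. Suppose that the inner loops are sufficiently long. Then
$$\mathbb E\|\hat V_n-V^*\|_\infty\to0\quad\text{and}\quad\mathbb E\|V^{\pi_n}-V^*\|_\infty\to0$$
in each of the following cases:

(i) $k_n\to\infty$, at any rate;

(ii) $k_n=k$ and $\beta>d\alpha(\gamma^k)$, provided that $\mathcal F=\{1\}$ or the basis is as in Theorem 5.1(a).

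If $k_n=k$, $N_n=n+1$ and $\beta<d\alpha(\gamma^k)$, the first conclusion fails for some problem with $\mathcal F=\{1\}$.

*Proof:* Put $e_n=\|\hat V_n-V^{\pi_n}\|_\infty$. Clipping does not increase the distance to $V^{\pi_n}$. So (7), Theorem 4.1(a) and Theorem 5.1 give $\mathbb Ee_n\to0$. The standard estimate for approximate policy iteration [4, Sec. 6.2] holds on every sample path:
$$\|V^{\pi_{n+1}}-V^*\|_\infty\le\gamma\|V^{\pi_n}-V^*\|_\infty+\frac{\epsilon_n+2\gamma e_n}{1-\gamma}.$$
Taking expectations and upper limits proves both conclusions.

For the last assertion, take the one-policy problem of Corollary 4.1(b). Whenever $\|V_N\|_\infty\ge\bar V$, the clipped limit is at distance at least 1 from $V$. ∎

## VI. AN EXAMPLE WITH LIPSCHITZ DYNAMICS

The chains of Section IV come with no quantitative continuity. The following explicit example shows that the usual Lipschitz assumptions do not prevent divergence.

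*Theorem 6.1 (Divergence for a Lipschitz problem):* Let $d=7$, $\gamma=0.95$ and $k=1$. Let $H_N$ consist of the functions that are multilinear on each grid cell. There is a regular chain such that $s\mapsto P(s,\cdot)$ is Lipschitz in the Wasserstein-1 distance, and a Lipschitz contribution function with Lipschitz value $V$, for which $\limsup_N\|V_N-V\|_\infty=\infty$.

*Proof:*

*A local kernel.* On the line, let $\xi\in[-1,1)$ be the local coordinate in each cell of length $1/N$. Perturb the state by uniform noise of half-width $h/(2N)$, where $h=1/225$. If it lands in the right half of cell $i$, draw the next state uniformly from the parts $\xi>\frac12$ of cells $2i$ and $2i+1$. From the left half, use the parts $\xi<-\frac12$.

Let $L_N$ apply this rule independently in each coordinate. It moves $s$ to within $3/N$ of $2s$ in the maximum norm $|\cdot|$. It maps Lebesgue measure to a measure of density at most 1. It is Wasserstein-Lipschitz uniformly in $N$: for $|s-s'|\le1/N$, only a mass $O(N|s-s'|)$ has to move, over a distance $O(1/N)$.

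Let $w$ be odd, with mean $\bar w$ on $(\frac12,1)$. In one dimension, $L_Nw(\xi)$ is odd and equals $\bar w\min\{\xi/h,1,(1-\xi)/h\}$ for $\xi>0$. Its projection is $\frac32(1-h)\bar w\,\xi$. Therefore
$$\Pi_NL_N\prod_iw(\xi_i)=\Big(\tfrac32(1-h)\bar w\Big)^d\prod_i\xi_i.\tag{19}$$
For $w(\xi)=\xi$, the factor is $1.12^7$.

*The chain.* Let $Q_j=(2^{-j-1},2^{-j})^d$, with center $c_j$. Choose integers $0=J_0<J_1<\cdots$ with $J_{\ell+1}/J_\ell\to\infty$, and put $N_\ell=2^{J_{\ell+1}+5}$.

Let $0\le b_0\le1$ be Lipschitz, equal to 1 for $|s-c_0|\le\frac18$ and to 0 for $|s-c_0|\ge\frac3{16}$. On $Q_j$ with $J_\ell<j<J_{\ell+1}$, set $b(s)=b_0(2^js)$ and $L=L_{N_\ell}$. Elsewhere set $b=0$. The kernel $bL$ sends $Q_j$ into $Q_{j-1}$. It therefore maps $\mu$ to a measure with density $\iota\le1$ that vanishes outside $\bigcup_jQ_j$.

Let $\omega_j$, $j\ge0$, be the partition of unity that is piecewise linear in $|s|$, with $\omega_j=1$ for $2^j|s|\in[\frac58,\frac78]$ and $\omega_0=1$ for $|s|\ge\frac58$. Put $m_j=\int(1-b)\omega_j\,d\mu$. Cut the measure $(1-\iota)\mu$, in order of decreasing $|s|$, into pieces $\nu_j$ of mass $m_j$.

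The piece $\nu_j$ lies in $\{|s|\le2^{1-j}\}$. Indeed, $\sum_{i\ge j}m_i\le(\frac54 2^{-j})^d$, whereas for $j\ge1$ that cube has $(1-\iota)\mu$-measure at least $\frac12(2^{1-j})^d$. Define
$$P_1(s,\cdot)=b(s)L(s,\cdot)+(1-b(s))\sum_j\omega_j(s)\,\nu_j/m_j,\qquad P_1(0,\cdot)=\delta_0.$$
This kernel preserves $\mu$. Where $|s|\asymp2^{-j}$, the weights have gradient $O(2^j)$, and all the measures being mixed lie within $O(2^{-j})$ of the origin. Hence $P_1$ is Wasserstein-Lipschitz. Take $P=0.99P_1+0.01\mu$.

*The value function.* Choose an odd $v\in C_c^\infty(-1,1)$ with $\int\xi v=0$ and $\bar v\ne0$. On $Q_{J_\ell}$ let $V=N_\ell^{-1}\prod_iv(\xi_i)$, using cells of side $1/N_\ell$. Elsewhere let $V=0$. Then $V$ is Lipschitz, and so is the contribution $V-\gamma PV$.

*The error.* Fix $N=N_\ell$ and put $D=V_N-V$. By (6), $D=\gamma\Pi_NPD-(I-\Pi_N)V$. For $J_\ell\le j<J_{\ell+1}$, let $A_j$ be the cube with center $c_j$ and half-side $2^{-j-3}-3/N$. It is a union of cells, and $L$ maps $A_j$ into $A_{j-1}$ when $j>J_\ell$.

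On $A_{J_\ell}$ the transition law does not depend on the state, so $D=-V+\text{constant}$. On the later cubes, $V=0$ and $b=1$. By (19) and induction,
$$D=a_j\prod_i\xi_i+\text{constant}\quad\text{on }A_j,\qquad J_\ell<j<J_{\ell+1}.$$
Here $|a_{J_\ell+1}|=c/N_\ell$, and $a_{j+1}/a_j=0.95\cdot0.99\cdot1.12^7>2.07$. Hence
$$\|D\|_\infty\ge c\,2.07^{\,J_{\ell+1}-J_\ell}\,2^{-J_{\ell+1}}\to\infty.\qquad∎$$

In the same problem, the limit $\Pi_NV$ of regression on complete returns has error $O(1/N)$.

## VII. CONCLUSION AND DISCUSSIONS

For Chebyshev and grid bases sampled under their reference measure, the worst-case sup-norm behavior of LSTD is governed by the equation $\gamma^k\kappa(p)=1$. Its solution gives the amplification exponent, the range of $L^p$ norms to which the mean square theory extends, and the critical smoothness. With one-step updates, a tensor basis other than aggregation needs nearly $d/2$ derivatives in high dimension. Merging transitions, which [1] introduces to make a matrix invertible, removes this requirement when $k$ grows.

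The lower bounds use transitions that are concentrated at fine scales. If $P$ has a bounded density, then $\|P^ke\|_\infty\le C\|e\|_2$, and (9) shows that LSTD is as stable as regression, up to a constant that depends on the density bound.

We have not settled the endpoint $\beta=d\alpha$, the exact exponent within Lipschitz chains, or the exact exponent for multi-dimensional Chebyshev bases with a nonconstant density. Theorem 5.2 also gives no explicit inner loop lengths. These questions remain open.

## References

[1] J. Ma and W.B. Powell, "A convergent recursive least squares approximate policy iteration algorithm for multi-dimensional Markov decision process with continuous state and action spaces," *IEEE Symposium on Adaptive Dynamic Programming and Reinforcement Learning*, 2009.

[2] S.J. Bradtke and A.G. Barto, "Linear least-squares algorithms for temporal difference learning," *Machine Learning*, vol. 22, 1996.

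[3] J.N. Tsitsiklis and B. Van Roy, "An analysis of temporal-difference learning with function approximation," *IEEE Transactions on Automatic Control*, vol. 42, 1997.

[4] D.P. Bertsekas and J.N. Tsitsiklis, *Neuro-Dynamic Programming.* Athena Scientific, 1996.

[5] H. Yu and D.P. Bertsekas, "Error bounds for approximations from projected linear equations," *Mathematics of Operations Research*, vol. 35, 2010.

[6] W. Mou, A. Pananjady and M.J. Wainwright, "Optimal oracle inequalities for projected fixed-point equations, with applications to policy evaluation," *Mathematics of Operations Research*, vol. 48, 2023.

[7] Y. Duan and M.J. Wainwright, "Policy evaluation from a single path: Multi-step methods, mixing and mis-specification," arXiv:2211.03899, 2022.

[8] A. Lazaric, M. Ghavamzadeh and R. Munos, "Finite-sample analysis of least-squares policy iteration," *Journal of Machine Learning Research*, vol. 13, 2012.

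[9] G.J. Gordon, "Stable function approximation in dynamic programming," *International Conference on Machine Learning*, 1995.

[10] J.N. Tsitsiklis and B. Van Roy, "Feature-based methods for large scale dynamic programming," *Machine Learning*, vol. 22, 1996.

[11] T. Lattimore, C. Szepesvári and G. Weisz, "Learning with good feature representations in bandits and in RL with a generative model," *International Conference on Machine Learning*, 2020.

[12] P. Amortila, N. Jiang and C. Szepesvári, "The optimal approximation factors in misspecified off-policy value function estimation," *International Conference on Machine Learning*, 2023.

[13] X. Chen and Z. Qi, "On well-posedness and minimax optimal rates of nonparametric Q-function estimation in off-policy evaluation," *International Conference on Machine Learning*, 2022.

[14] L.C. Baird, "Residual algorithms: Reinforcement learning with function approximation," *International Conference on Machine Learning*, 1995.

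[15] J. Boyan and A.W. Moore, "Generalization in reinforcement learning: Safely approximating the value function," *Advances in Neural Information Processing Systems*, 1995.

[16] N.G. Meyers, "An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations," *Annali della Scuola Normale Superiore di Pisa*, vol. 17, 1963.

[17] K. Astala, D. Faraco and L. Székelyhidi, "Convex integration and the $L^p$ theory of elliptic equations," *Annali della Scuola Normale Superiore di Pisa*, vol. 7, 2008.

[18] R. Rochberg and G. Weiss, "Derivatives of analytic families of Banach spaces," *Annals of Mathematics*, vol. 118, 1983.

[19] T. Andô, "Contractive projections in $L_p$ spaces," *Pacific Journal of Mathematics*, vol. 17, 1966.

[20] S.P. Meyn and R.L. Tweedie, *Markov Chains and Stochastic Stability.* Springer, 1993.

[21] G. Konidaris, S. Osentoski and P. Thomas, "Value function approximation in reinforcement learning using the Fourier basis," *AAAI Conference on Artificial Intelligence*, 2011.

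[22] E.M. Stein and G. Weiss, *Introduction to Fourier Analysis on Euclidean Spaces.* Princeton University Press, 1971.

[23] V. Strassen, "The existence of probability measures with given marginals," *Annals of Mathematical Statistics*, vol. 36, 1965.

[24] K. Ball, E.A. Carlen and E.H. Lieb, "Sharp uniform convexity and smoothness inequalities for trace norms," *Inventiones Mathematicae*, vol. 115, 1994.

[25] S.K. Pichorides, "On the best values of the constants in the theorems of M. Riesz, Zygmund and Kolmogorov," *Studia Mathematica*, vol. 44, 1972.

[26] B. Hollenbeck and I.E. Verbitsky, "Best constants for the Riesz projection," *Journal of Functional Analysis*, vol. 175, 2000.
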